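\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ext}{Ext}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximating optimal quantum models within $X^{1-\eps}$ is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data measured on $X$ different preparations can always be reproduced by a quantum model of dimension $X$, which merely stores the name of the preparation. Stark proved that finding the smallest possible dimension is NP-hard. How much can an efficient algorithm improve on the trivial model? We show that it can hardly improve at all. For every $\eps>0$, it is NP-hard to distinguish data that have a classical model of dimension $(\log X)^{\eps}$ from data whose quantum models all have dimension at least $X^{1-\eps}$. We also show that a polynomial gap persists when the model may deviate from the data by any fixed statistical distance below~$1$. This answers Stark's question about approximate models. Both reductions are deterministic.
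\end{abstract}

\section{Introduction}\label{sect:intro}

Consider a laboratory that can prepare a system in $X$ ways and can examine it with $Y$ measurements, each having $Z$ outcomes. Let $p_{xyz}$ be the probability of outcome $z$ when measurement $y$ follows preparation $x$. Suppose that these probabilities are known for the triples in a set $\Omega\subseteq[X]\times[Y]\times[Z]$. A \emph{quantum model} of dimension $d$ assigns a state $\rho_x$ on $\CC^d$ to each preparation and a POVM $(E_{yz})_z$ to each measurement, in such a way that Born's rule returns the known probabilities.

One model is always available. It assigns orthogonal states to the preparations, and its measurements read $x$ and then sample from the table. This model has dimension $X$ and explains nothing. One would rather solve
\begin{equation}\label{eq:mindim}
\begin{split}
\text{minimize}\quad & d\\
\text{subject to}\quad & \tr(\rho_xE_{yz})=p_{xyz}\quad\text{for all }(x,y,z)\in\Omega,
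\end{split}
\end{equation}
over states and measurements on $\CC^d$. Stark~\cite{stark} called this problem \emph{MinDim} and proved that it is NP-hard. His reduction separates dimension $3$ from dimension at least $4$. It is therefore compatible with an efficient learner that turns data of optimal dimension $d$ into a model of dimension $2d$, or $d^2$, or $2^d$. Our main result excludes all such learners unless $\mathrm{P}=\mathrm{NP}$. Call a model \emph{classical} if all its matrices are diagonal.

\begin{theorem}\label{thm:exact}
For every $\eps\in(0,1)$, it is NP-hard to distinguish between the following two kinds of instances of MinDim:
\begin{itemize}
\item the data have a classical model of dimension at most $(\log X)^{\eps}$;
\item the data have quantum models, but all of them have dimension at least $X^{1-\eps}$.
\end{itemize}
In particular, for every $\eps>0$ it is NP-hard to approximate MinDim within a factor $X^{1-\eps}$.
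\end{theorem}

The trivial model achieves the factor $X$, so the exponent is optimal. Since diagonal matrices are real, the theorem holds for real Hilbert spaces as well.

Stark asked whether hardness persists when the model only has to approximate the data. Say that states and measurements form a model with \emph{error at most $\eta$} if
\begin{equation}\label{eq:error}
\sum_{z:\,(x,y,z)\in\Omega}\bigl|\tr(\rho_xE_{yz})-p_{xyz}\bigr|\le\eta\qquad\text{for all }x,y.
\end{equation}
In our instances every known probability is zero. The left-hand side of~\eqref{eq:error} is then the total variation distance from the predicted distribution to the nearest distribution that agrees with the data. Error $1$ is achieved in dimension one. Every smaller error is hard to achieve.

\begin{theorem}\label{thm:noisy}
For every $\eta\in[0,1)$ there is $c>0$ such that, for every $\eps\in(0,c)$, it is NP-hard to distinguish between the following two kinds of instances:
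\begin{itemize}
\item the data have an exact classical model of dimension at most $X^{\eps}$;
\item the data have exact models, but every quantum model with error at most $\eta$ has dimension at least $X^{c}$.
\end{itemize}
\end{theorem}

Thus even the number of qubits, $\log d$, cannot be approximated within a constant factor by a learner that is allowed error $0.99$.

The closest earlier results concern related rank and coloring problems. Stark's proof builds on Peeters' work on orthogonal representations of graphs~\cite{peeters}. Chawin and Haviv~\cite{chawin} showed that the smallest dimension of such a representation over $\mathbb{R}$ is NP-hard to approximate within any constant factor. Shitov~\cite{shitov} determined the complexity of computing the positive semidefinite rank exactly. A graph defines an instance of \emph{MinDim} in which the measurement attached to a vertex must accept the state of that vertex and reject the states of its neighbors. A $d$-dimensional model of these data, even one with a fixed error below $1/2$, can be rounded to a coloring with $2^{O(d^2)}$ colors. The recent hardness of coloring $3$-colorable graphs with any constant number of colors~\cite{fmw} therefore gives every constant gap for \emph{MinDim}. The factor $n^{1-\eps}$ known for the chromatic number~\cite{feigekilian,zuck07} carries over in this way to classical models. It does not carry over to quantum models, whose dimension can be exponentially smaller than the chromatic number~\cite{bcw}. We know of no published polynomial gap for \emph{MinDim}.

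Stark also treated a two-party version of the problem. There, zero probabilities can express the rules of a nonlocal game, and the hardness of entangled games already separates dimension one from the absence of any model; see~\cite{ikm}, and~\cite{linmip} for constant error. That route is closed for problem~\eqref{eq:mindim}, since dimension $X$ suffices for all consistent data. We only consider the one-party problem.

Sections~\ref{sect:notation} and~\ref{sect:problem} fix the notation and the problems, and section~\ref{sect:sketch} outlines the argument. Theorem~\ref{thm:exact} is proved in section~\ref{sect:exact} and Theorem~\ref{thm:noisy} in section~\ref{sect:noisy}. Section~\ref{sect:conclusions} lists what remains open.

\section{Notation}\label{sect:notation}

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. All vector spaces are complex and finite-dimensional. Expectations are over the uniform distribution unless stated otherwise. For a matrix $M$, the operator norm is $\|M\|$ and the Hilbert--Schmidt norm is $\|M\|_2$. We call $M$ a \emph{contraction} if $\|M\|\le1$. For a linear map $\Phi$ on matrices, $\|\Phi\|$ is the operator norm induced by $\|\cdot\|_2$. In a product $\prod_{j\in J}$ of operators, larger indices stand to the left.

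We use explicit expanders in the following standard form~\cite{hlw,alon}. There is an absolute constant $\Lambda\ge2$ such that, for every finite set and every $\lambda\in(0,1/2]$, one can construct an undirected regular multigraph on that set, of degree $\Lambda^{\lceil\log(1/\lambda)\rceil}$, whose normalized adjacency matrix has norm at most $\lambda$ on the functions of mean zero. The construction takes time polynomial in the size of the graph. We call this graph the \emph{$\lambda$-expander} on the set. A \emph{$k$-walk} consists of a starting vertex and $k-1$ successive edges, and we denote it by its sequence of $k$ vertices. Each vertex of a uniformly random $k$-walk is uniformly distributed.

\section{Problem formulation}\label{sect:problem}

A \emph{constraint system} $\cC$ of arity $t$ over an alphabet $\Sigma$ is a list of constraints. A constraint $S$ consists of $t$ distinct variables $u_{S,1},\dots,u_{S,t}$ and a nonempty set $A_S\subseteq\Sigma^t$. An assignment $w$ of labels in $\Sigma$ to the variables satisfies $S$ if $(w(u_{S,i}))_{i\in[t]}\in A_S$.

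In a \emph{game} with $t$ players, a referee draws questions $u_1,\dots,u_t$ together with a set $A\subseteq\Sigma^t$ of accepted answers. The \emph{value} of the game is the maximum, over functions $w_1,\dots,w_t$, of the probability that $(w_1(u_1),\dots,w_t(u_t))\in A$. Randomized players do no better. A constraint system defines two games.
\begin{itemize}
\item The \emph{full game} has $t$ players. The referee draws $S\in\cC$, asks $u_{S,1},\dots,u_{S,t}$, and accepts $A_S$.
\item The \emph{pair game} has two players. The referee draws $S\in\cC$ and independent $i,i'\in[t]$, asks $u_{S,i}$ and $u_{S,i'}$, and accepts the pairs $(a_i,a_{i'})$ with $a\in A_S$.
\end{itemize}
The proofs involve the following problems.
\begin{itemize}
\item \emph{3col}. \emph{Instance}: a graph. \emph{Task}: decide whether it is $3$-colorable.
\item \emph{Full$(s)$} and \emph{Pair$(s)$}. \emph{Instance}: a constraint system. \emph{Task}: distinguish satisfiable systems from systems whose full game, respectively pair game, has value at most $s$.
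\item \emph{Dim$_\eta(d_0,d_1)$}. \emph{Instance}: $X,Y,Z,\Omega$ and the table $(p_{xyz})$. \emph{Task}: distinguish data with an exact classical model of dimension at most $d_0$ from data for which error at most $\eta$ requires dimension at least $d_1$.
\end{itemize}
All our tables vanish on $\Omega$, and we call the triples in $\Omega$ \emph{forbidden}. If every pair $(x,y)$ has an outcome that is not forbidden, then the data have a classical model of dimension $X$.

Both reductions use measurements of the same type. Let $y=(S_1,\dots,S_k)$ be a $k$-walk on an expander with vertex set $\cC$. We abbreviate $u_{j,i}=u_{S_j,i}$. A \emph{transcript} of $y$ is a tuple $a=(a_1,\dots,a_k)$ with $a_j\in A_{S_j}$, so that $a_{j,i}$ is a label for $u_{j,i}$. Different occurrences of a variable may receive different labels. An outcome of the measurement $y$ is a pair $(b,a)$, where $b\in[q]$ for a parameter $q$ and $a$ is a transcript. Formally, we put $Z=q|\Sigma|^{kt}$ and fix for each $y$ a surjection from $[Z]$ onto these pairs. We write $z=(b,a)$ when $z$ is mapped to $(b,a)$.

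\section{Proof sketch}\label{sect:sketch}

\begin{figure}[t]
\[
\begin{array}{ccccl}
\text{\emph{3col}} & \xrightarrow{\quad\cA_1\quad} & \text{\emph{Full}}\bigl(2^{-\Theta(\log^\beta n)}\bigr) & \xrightarrow{\quad\cA_2\quad} & \text{\emph{Dim}}_0\bigl((\log X)^\eps,\,X^{1-\eps}\bigr)\\[2ex]
\text{\emph{3col}} & \xrightarrow{\quad\cA_1'\quad} & \text{\emph{Pair}}(s) & \xrightarrow{\quad\cA_2'\quad} & \text{\emph{Dim}}_\eta\bigl(X^\eps,\,X^{c}\bigr)
\end{array}
\]
\caption{The reductions behind Theorem~\ref{thm:exact} (top) and Theorem~\ref{thm:noisy} (bottom).}
\label{fig:reductions}
\end{figure}

Figure~\ref{fig:reductions} shows the two chains of reductions. The steps $\cA_1$ and $\cA_1'$ are known PCP theorems.

In $\cA_2$, each preparation $x$ carries a short list of pairs $(u,h)$, where $u$ is a variable and $h:\Sigma\to[q]$ is a hash function. Such a pair forbids every outcome $(b,a)$ in which $u$ receives a label whose hash is $b$. Suppose that $w$ satisfies all constraints. The list is much shorter than $q$, so most values $b$ differ from all the numbers $h(w(u))$ on it. The state only has to name one such $b$, and the measurement reads the transcript off $w$. This gives a very small classical model.

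For the converse, take any exact quantum model. Each pair $(u,h)$ determines a subspace, namely the common kernel of the measurement operators that it forbids. The state $\rho_x$ is supported in the intersection of the subspaces on its list. The proof has two independent parts.

First, if the full game has small value and $d\le X$, then these subspaces are \emph{sparse}: inside every subspace $W$, they miss on average a noticeable fraction of the dimension of $W$. Otherwise the pairwise independence of the hash functions produces local operators that recover a whole transcript of a typical walk. Classical players could imitate these operators at a loss of $d^{t}q^{O(kt)}$, which is too small to make up for $k$ rounds of a game of small value.

Second, we construct lists such that, for every sparse family in dimension $d$, at most $X^{\eps}d$ of the intersections are nonzero. This forces $d\ge X^{1-\eps}$. The statement is purely linear-algebraic, so we may choose the inner product freely. After a suitable choice it can be attacked with quantum-proof extractors. The lists play the role that dispersers play in Zuckerman's inapproximability results~\cite{zuck07}.

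A change of inner product does not respect approximate equalities. In $\cA_2'$ the preparations are therefore expander walks as well, and an interpolation argument replaces the counting of dimensions.

\section{Proof of Theorem~\ref{thm:exact}}\label{sect:exact}

Fix $\eps\in(0,1)$ and put $\beta=\max\{2/3,\,1-\eps/2\}$. Implicit constants may depend on $\eps$. We denote by $n$ the size of the instance of \emph{3col}. We assume that $n$ is large, since smaller instances can be solved directly and mapped to fixed outputs.

\subsection{The constraint system}

\begin{theorem}[Dinur, Fischer, Kindler, Raz and Safra~\cite{dfkrs}]\label{thm:pcp}
For every $\beta\in(0,1)$ there are a constant $t$ and a polynomial-time reduction from 3col to systems of quadratic equations over a finite field $\Sigma$, with $\log|\Sigma|=\Theta(\log^\beta n)$ and at most $t$ variables per equation, with the following property. Yes-instances are mapped to solvable systems. No-instances are mapped to systems in which every assignment solves at most a fraction $2/|\Sigma|$ of the equations.
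\end{theorem}

If some equation has no solution by itself, the graph is not $3$-colorable and the whole reduction returns a fixed no-instance. We disregard this case from now on.

\begin{lemma}[Reduction $\cA_1$]\label{lem:A1}
3col reduces to Full$(s)$ on systems of constant arity $t$ with $n\le|\cC|\le n^{O(1)}$, where $\log|\Sigma|=\Theta(\log^\beta n)$ and $s=2t^t/|\Sigma|$.
\end{lemma}

\begin{proof}
Pad each equation with dummy variables so that it has exactly $t$ distinct variables, and repeat the list of equations $n$ times. Suppose that $w_1,\dots,w_t$ win the full game with probability $\omega$. For each variable $u$ choose $i\in[t]$ independently and put $w(u)=w_i(u)$. Each constraint on which the players win is satisfied by $w$ with probability at least $t^{-t}$. For a no-instance this gives $t^{-t}\omega\le2/|\Sigma|$.
\end{proof}

\subsection{Sparse families of subspaces}

\begin{definition}
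A finite family $(U_v)_v$ of subspaces of $\cH$ is \emph{$\mu$-sparse} if
\[
\EE_v\dim(U_v\cap W)\le\mu\dim W\qquad\text{for every subspace }W\subseteq\cH .
\]
\end{definition}

The restriction $(U_v\cap W)_v$ of a $\mu$-sparse family is $\mu$-sparse in $W$. If $\mu<1$, then $\bigcap_vU_v=0$. Applying the definition $j$ times gives, for independent $v_1,\dots,v_j$,
\begin{equation}\label{eq:product}
\EE\dim(U_{v_1}\cap\dots\cap U_{v_j})\le\mu^j\dim\cH .
\end{equation}

The next lemma is a form of the scaling principle behind Forster's theorem~\cite{forster} and the Brascamp--Lieb finiteness criterion~\cite{bcct}. Appendix~\ref{app:scaling} contains a proof.

\begin{lemma}\label{lem:scaling}
Let $(U_v)_v$ be $\mu$-sparse in $\cH$ and let $\mu'>\mu$. There is an inner product on $\cH$ for which the orthogonal projectors $P_v$ onto the $U_v$ satisfy $\EE_vP_v\le\mu'I$.
\end{lemma}

A map $\Ext:\{0,1\}^\nu\times\{0,1\}^{\ell'}\to\{0,1\}^\ell$ is a \emph{quantum-proof $(\tau,\delta)$-extractor} if the following holds. Let $\rho$ be a joint state of a classical string $\alpha\in\{0,1\}^\nu$ and a quantum system. Assume that $\rho\le2^{-\tau}I\otimes\sigma$ for some state $\sigma$, that is, $\alpha$ has conditional min-entropy at least $\tau$. Let $g$ be an independent uniform seed. Then the joint state of $\Ext(\alpha,g)$ and the quantum system is within trace distance $\delta$ of the product of the uniform distribution and the reduced state of that system. Discarding output bits preserves this property.

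\begin{theorem}[{De, Portmann, Vidick and Renner~\cite[Corollaries 5.4 and 5.6]{dpvr}}]\label{thm:ext}
For large $\nu$ there are polynomial-time computable quantum-proof $(\tau,\nu^{-2})$-extractors on $\{0,1\}^\nu$ with
\begin{enumerate}
\item[(a)] any $\tau\le\nu$, output length $\tau-O(\log\nu)$ and seed length $O(\log^3\nu)$;
\item[(b)] $\tau=\nu^{1/2}$, output length at least $\nu^{1/5}$ and seed length $O(\log\nu)$.
\end{enumerate}
\end{theorem}

Both are versions of Trevisan's extractor~\cite{trevisan}. The proof of part~(ii) below follows the usual passage from extractors to samplers~\cite{zuck97}; see~\cite{chengwu} for its matrix form.

\begin{lemma}\label{lem:sampling}
Let $\Ext$ be a quantum-proof $(\tau,\delta)$-extractor with $\delta>0$ and outputs in $\{0,1\}^\ell$. Let $(U_v)_{v\in\{0,1\}^\ell}$ be $\mu$-sparse in $\cH$. There are subspaces $W_\alpha\subseteq\cH$, $\alpha\in\{0,1\}^\nu$, such that
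\begin{enumerate}
\item[(i)] for each $\alpha$, the images of the spaces $U_{\Ext(\alpha,g)}$ in $\cH/W_\alpha$ form a $(\mu+2\delta)$-sparse family indexed by $g$;
\item[(ii)] $\EE_\alpha\dim W_\alpha\le2^{\tau-\nu}\dim\cH$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(iii)] if $\mu+2\delta<1$, then the family $\bigl(\bigcap_gU_{\Ext(\alpha,g)}\bigr)_\alpha$ is $2^{\tau-\nu}$-sparse.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_\alpha$ be a subspace that maximizes
\[
f_\alpha(W)=\EE_g\dim\bigl(U_{\Ext(\alpha,g)}\cap W\bigr)-(\mu+2\delta)\dim W .
\]

(i) Let $W\supseteq W_\alpha$. For any subspace $U$ we have $(U+W_\alpha)\cap W=(U\cap W)+W_\alpha$. Hence the image of $U$ meets $W/W_\alpha$ in dimension $\dim(U\cap W)-\dim(U\cap W_\alpha)$. The required inequality is therefore $f_\alpha(W)\le f_\alpha(W_\alpha)$.

(ii) By Lemma~\ref{lem:scaling}, choose an inner product with $\EE_vP_v\le(\mu+\delta/2)I$. Let $Q_\alpha$ project onto $W_\alpha$, and put $m=\dim\cH$ and $R=\sum_\alpha\dim W_\alpha$. Suppose that $R>2^\tau m$. Then the state
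\[
\rho=\frac1R\sum_\alpha\ketbra{\alpha}\otimes Q_\alpha
\]
satisfies $\rho\le2^{-\tau}I\otimes(I/m)$. Apply the extractor and then the test $\sum_v\ketbra{v}\otimes P_v$. The test accepts with probability
\[
\frac1R\sum_\alpha\EE_g\tr\bigl(Q_\alpha P_{\Ext(\alpha,g)}\bigr)
\ge\frac1R\sum_\alpha\EE_g\dim\bigl(W_\alpha\cap U_{\Ext(\alpha,g)}\bigr)\ge\mu+2\delta,
\]
because $f_\alpha(W_\alpha)\ge f_\alpha(0)=0$. For an independent uniform $v$ it accepts with probability at most $\mu+\delta/2$. The difference exceeds $\delta$, a contradiction.

(iii) By (i), the images in $\cH/W_\alpha$ have zero intersection, so $\bigcap_gU_{\Ext(\alpha,g)}\subseteq W_\alpha$. Thus (ii) gives the sparsity inequality for $W=\cH$. For any other $W$, apply the same argument to the restricted family.
\end{proof}

We now build the lists. One block of a string supplies the seed for another, as in block-source extraction~\cite{nz}. Ben-Aroya and Ta-Shma~\cite{bats} combined the two Trevisan extractors in this way for entropy rates above $1/2$. To reach every positive rate we use all pairs of blocks, in the spirit of the dispersers of~\cite{ssz}.

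\begin{lemma}\label{lem:lists}
Let $r=\lceil3/\eps\rceil$, let $\ell$ be large, and put $X=2^{r^2\ell}$. In time $2^{O(\ell)}$ one can compute sets $L_x\subseteq\{0,1\}^\ell$, $x\in[X]$, of size at most $D=\ell^{O(1)}$, such that every $(1-1/\ell)$-sparse family $(U_v)_{v\in\{0,1\}^\ell}$ in any space $\cH$ satisfies
\[
\sum_{x\in[X]}\dim\bigcap_{v\in L_x}U_v\le X^{\eps}\dim\cH .
\]
\end{lemma}

\begin{proof}
Put $\nu=r\ell$, $\delta=1/(5\ell)$ and $\kappa=2^{2\ell-\nu}$. Theorem~\ref{thm:ext} provides two quantum-proof $(2\ell,\delta)$-extractors on $\{0,1\}^\nu$. The first, $\Ext_1$, has output length $\ell$ and seed length $\ell_1=O(\log^3\ell)$. The second, $\Ext_2$, has output length $\ell_1$ and seed length $O(\log\ell)$. For $\alpha_1,\dots,\alpha_j\in\{0,1\}^\nu$ define
\[
L(\alpha_1,\dots,\alpha_j)=\bigl\{\Ext_1\bigl(\alpha_i,\Ext_2(\alpha_{i'},g)\bigr)\ :\ 1\le i<i'\le j,\ \ g\text{ a seed of }\Ext_2\bigr\}.
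\]
We claim that every $(1-5\delta)$-sparse family, in every space $\cH$, satisfies
\begin{equation}\label{eq:induction}
\EE_{\alpha_1,\dots,\alpha_j}\dim N\le j\,\kappa^{j-1}\dim\cH,\qquad\text{where}\quad N=\bigcap_{v\in L(\alpha_1,\dots,\alpha_j)}U_v .
\end{equation}
For $j=1$ the list is empty, $N=\cH$, and the claim holds. Let $j\ge2$, and take the subspaces $W_\alpha$ that Lemma~\ref{lem:sampling} gives for $\Ext_1$. Fix $\alpha_1$, and let a bar denote the image in $\cH/W_{\alpha_1}$. Then $\dim N=\dim(N\cap W_{\alpha_1})+\dim\overline N$.

The space $N\cap W_{\alpha_1}$ lies in $U_v\cap W_{\alpha_1}$ for all $v\in L(\alpha_2,\dots,\alpha_j)$. By the induction hypothesis for the restricted family, its expected dimension is at most $(j-1)\kappa^{j-2}\dim W_{\alpha_1}$. By Lemma~\ref{lem:sampling}(ii), the average of this bound over $\alpha_1$ is at most $(j-1)\kappa^{j-1}\dim\cH$.

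By Lemma~\ref{lem:sampling}(i), the family $(\overline U_{\Ext_1(\alpha_1,g')})_{g'\in\{0,1\}^{\ell_1}}$ is $(1-3\delta)$-sparse. Apply Lemma~\ref{lem:sampling}(iii) to this family and to $\Ext_2$. It shows that the spaces
\[
V_\alpha=\bigcap_g\overline U_{\Ext_1(\alpha_1,\Ext_2(\alpha,g))}
\]
form a $\kappa$-sparse family. Since $\overline N\subseteq V_{\alpha_2}\cap\dots\cap V_{\alpha_j}$, inequality~\eqref{eq:product} gives $\EE\dim\overline N\le\kappa^{j-1}\dim\cH$. Adding the two bounds proves~\eqref{eq:induction}.

Identify $x\in[X]$ with $(\alpha_1,\dots,\alpha_r)$ and put $L_x=L(\alpha_1,\dots,\alpha_r)$. These sets have size $\ell^{O(1)}$. The lemma follows from~\eqref{eq:induction} and
\[
X\,r\,\kappa^{r-1}=r\,2^{3r\ell-2\ell}\le X^{3/r}\le X^\eps .\qedhere
\]
\end{proof}

\subsection{Two estimates for products of operators}

The first estimate is the only place where the classical value of a game is compared with operators.

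\begin{lemma}\label{lem:game}
Consider a game with $t$ players and value $\omega$. For each question $u$ let $(K_u^c)_{c\in\Sigma}$ be Hermitian $m\times m$ matrices with $\sum_c(K_u^c)^2\le I$. Then the map
\[
\Phi(M)=\EE_{(u_1,\dots,u_t,A)}\sum_{a\in A}\bigl(K_{u_1}^{a_1}\otimes\dots\otimes K_{u_t}^{a_t}\bigr)\,M\,\bigl(K_{u_1}^{a_1}\otimes\dots\otimes K_{u_t}^{a_t}\bigr),
\]
where the expectation is over the referee's choice, satisfies $\|\Phi\|\le\omega$.
\end{lemma}

\begin{proof}
Call $M$ separable if it is a nonnegative combination of product states $\sigma_1\otimes\dots\otimes\sigma_t$. The map $\Phi$ preserves separability. For a product state,
\[
\tr\Phi(\sigma_1\otimes\dots\otimes\sigma_t)=\EE\sum_{a\in A}\prod_{i=1}^t\tr\bigl(\sigma_i(K_{u_i}^{a_i})^2\bigr)\le\omega,
\]
because player $i$ can answer $c$ to question $u$ with probability at least $\tr(\sigma_i(K_u^c)^2)$. The identity is separable, so $\tr\Phi^j(I)\le\omega^jm^t$ for all $j$.

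The map $\Phi$ is self-adjoint and satisfies $\Phi(M^*)=\Phi(M)^*$. It therefore has a Hermitian eigenvector $M$ with $\|M\|=1$ whose eigenvalue has modulus $\|\Phi\|$. Since $\Phi$ is positive, $-\Phi^j(I)\le\Phi^j(M)\le\Phi^j(I)$. Hence $\|\Phi\|^j\le\omega^jm^t$. Take $j$th roots and let $j\to\infty$.
\end{proof}

The second estimate is the operator form of the standard bound for expander walks; compare~\cite{hlw,glss}.

\begin{lemma}\label{lem:walk}
Let $(S_1,\dots,S_k)$ be a random $k$-walk on a $\lambda$-expander. For each $j\in[k]$ and each vertex $S$, let $\Phi_{j,S}$ be a contraction on a fixed Hilbert space. Suppose that $\|\EE_S\Phi_{j,S}\|\le\lambda\le1/3$ for all $j$. Then, for every $J\subseteq[k]$,
\[
\Bigl\|\EE\prod_{j\in J}\Phi_{j,S_j}\Bigr\|\le(3\lambda)^{|J|/2}.
\]
\end{lemma}

\begin{proof}
Consider vector-valued functions $f$ on the vertices, with squared norm $\EE_S\|f(S)\|^2$. Let $A$ average over neighbors, let $Q$ project onto the constant functions, and put $(T_jf)(S)=\Phi_{j,S}f(S)$. These operators are contractions. We have $\|QT_jQ\|\le\lambda$, and $\|A^g-Q\|\le\lambda$ for $g\ge1$. Thus $\|A^gT_jA^{g'}\|\le3\lambda$ for $g,g'\ge1$. If $J=\{j_1<\dots<j_p\}$, the expectation in the lemma is the restriction to constant functions of
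\[
Q\,A\,T_{j_p}A^{j_p-j_{p-1}}\cdots A^{j_2-j_1}T_{j_1}A .
\]
Group each of $T_{j_1},T_{j_3},T_{j_5},\dots$ with the two adjacent powers of $A$. These $\lceil p/2\rceil$ groups are disjoint, and each has norm at most $3\lambda$.
\end{proof}

\subsection{The data}

Let $\cC$ be a system from Lemma~\ref{lem:A1}. Let $q$ be the largest power of two with
\begin{equation}\label{eq:q}
q^{t}\le(3s)^{-1/4}.
\end{equation}
Then $q\le|\Sigma|$ and $\log q=\Theta(\log^\beta n)$. Let $\cF$ be a family of at most $4|\Sigma|^2$ functions $h:\Sigma\to[q]$ whose values are uniform and pairwise independent. For example, embed $\Sigma$ in a field of characteristic two and truncate the affine maps of that field.

Put $\cI=\cC\times[t]\times\cF$ and $\ell=\lceil\log|\cI|\rceil=\Theta(\log n)$. Fix a surjection $\{0,1\}^\ell\to\cI$. If $v$ is mapped to $(S,i,h)$, write $u_v=u_{S,i}$ and $h_v=h$. Take $X$, $D$ and the lists $L_x$ from Lemma~\ref{lem:lists}. Let $k$ be the least integer with
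\begin{equation}\label{eq:k}
8q\,X^t\,(3s)^{k/4}<1 .
\end{equation}
Then $k=O(\log^{1-\beta}n)$. Since $\beta\ge2/3$ and $n$ is large,
\begin{equation}\label{eq:large}
16k^2t^2\le\ell\qquad\text{and}\qquad ktD\le\sqrt q<q .
\end{equation}

\begin{definition}[Reduction $\cA_2$]
The preparations are the elements $x\in[X]$. The measurements are the $k$-walks $y$ on the $s$-expander on $\cC$, with outcomes $z=(b,a)$ as in section~\ref{sect:problem}. A pair $(u,h)$ \emph{excludes} $(y,z)$ if
\[
u_{j,i}=u\quad\text{and}\quad h(a_{j,i})=b\qquad\text{for some }j\in[k],\ i\in[t].
\]
The triple $(x,y,z)$ is forbidden if $(u_v,h_v)$ excludes $(y,z)$ for some $v\in L_x$.
\end{definition}

The numbers $X=2^{O(\ell)}$, $Y=|\cC|\,s^{-O(k)}$ and $Z=q|\Sigma|^{kt}$ are polynomial in $n$, so $\cA_2$ runs in polynomial time. For given $x$, $y$ and a transcript $a$, at most $ktD<q$ values of $b$ are forbidden. Hence the data always have a model of dimension $X$.

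\begin{lemma}[Reduction $\cA_2$, yes-instances]\label{lem:yes}
If $\cC$ is satisfiable, the data have a classical model of dimension at most $(\log X)^\eps$.
\end{lemma}

\begin{proof}
Let $w$ satisfy $\cC$, and put $F_x=\{h_v(w(u_v)):v\in L_x\}$. By~\eqref{eq:large}, $|F_x|\le\sqrt q$. Let $d=\lfloor2\log X/\log q\rfloor+1$ and draw $b_1,\dots,b_d\in[q]$ independently. The probability that some $F_x$ contains all of them is at most $Xq^{-d/2}<1$. So we can fix $b_1,\dots,b_d$ such that each $x$ has an index $e(x)$ with $b_{e(x)}\notin F_x$.

Set $\rho_x=\ketbra{e(x)}$. The measurement $y$ reads $e$ and returns $(b_e,a)$ with $a_{j,i}=w(u_{j,i})$. This outcome is never forbidden. Finally, $d=O(\log^{1-\beta}n)$ and $1-\beta\le\eps/2$, so $d\le(\log X)^\eps$.
\end{proof}

\begin{lemma}[Reduction $\cA_2$, no-instances]\label{lem:no}
Suppose that the full game of $\cC$ has value at most $s$. Let $(E_{yz})_z$ be arbitrary POVMs on $\CC^d$ with $d\le X$. Let $U_{u,h}$ be the common kernel of all $E_{yz}$ such that $(u,h)$ excludes $(y,z)$. Then the family $(U_{u_v,h_v})_{v\in\{0,1\}^\ell}$ is $(1-1/\ell)$-sparse.
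\end{lemma}

\begin{proof}
Fix a subspace $W$ of dimension $m\ge1$ and compress all $E_{yz}$ to $W$. The compressions are POVMs on $W$, and we keep the same names for them. The kernel of the compression of a positive semidefinite operator $E$ is $W\cap\ker E$. From now on all operators act on $W$ or on its tensor powers.

Let $\Pi_{u,h}$ be the projector onto the sum of the ranges of the $E_{yz}$ such that $(u,h)$ excludes $(y,z)$. Then $\tr\Pi_{u,h}=m-\dim(U_{u,h}\cap W)$. A uniform $v$ is mapped to each element of $\cI$ with probability at least $1/(2|\cI|)$. By~\eqref{eq:large}, it therefore suffices to refute the inequality
\begin{equation}\label{eq:assume}
\EE_{S,i}\tr\overline\Pi_{u_{S,i}}<\frac{m}{8k^2t^2},\qquad\text{where }\overline\Pi_u=\EE_h\Pi_{u,h}.
\end{equation}
Assume that it holds.

\emph{Step 1: local operators.} For a variable $u$, a value $b\in[q]$ and a label $c\in\Sigma$, define
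\[
\Delta_u^{b,c}=\EE_h\bigl[\Pi_{u,h}\,\big|\,h(c)=b\bigr]-\overline\Pi_u=\EE_h\bigl[f_{b,c}(h)\,\Pi_{u,h}\bigr],\qquad f_{b,c}(h)=q\,\mathbf 1[h(c)=b]-1 .
\]
This is a difference of two operators between $0$ and $I$, hence a Hermitian contraction. For fixed $b$, pairwise independence makes the functions $f_{b,c}$ orthogonal, and $\EE_hf_{b,c}^2=q-1$. Apply Bessel's inequality to each coordinate of $h\mapsto\Pi_{u,h}\xi$, for $\xi\in W$. This gives $\sum_c\|\Delta_u^{b,c}\xi\|^2\le(q-1)\|\xi\|^2$. Therefore
\begin{equation}\label{eq:bessel}
\sum_{c\in\Sigma}\bigl(\Delta_u^{b,c}\bigr)^2\le qI .
\end{equation}

\emph{Step 2: most walks have a large product.} For a walk $y$ put $M_y=\sum_{j,i}\overline\Pi_{u_{j,i}}$. By~\eqref{eq:assume} and Markov's inequality, at least half of the walks satisfy $\tr M_y\le m/(4kt)$. Fix such a walk. The spectral decompositions of the $E_{yz}$ express $I/m$ as a mixture of unit vectors, each lying in the range of some $E_{yz}$. Hence there are an outcome $z=(b,a)$ and a unit vector $\psi$ in the range of $E_{yz}$ with $\bra\psi M_y\ket\psi\le1/(4kt)$. By Cauchy--Schwarz and $\overline\Pi_u^{\,2}\le\overline\Pi_u$,
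\[
\sum_{i=1}^te_i\le\frac12,\qquad\text{where }e_i=\sum_{j=1}^k\bigl\|\overline\Pi_{u_{j,i}}\psi\bigr\| .
\]
Whenever $h(a_{j,i})=b$, the pair $(u_{j,i},h)$ excludes $(y,z)$, so $\Pi_{u_{j,i},h}\psi=\psi$. It follows that
\[
\Delta_{u_{j,i}}^{b,a_{j,i}}\psi=\psi-\overline\Pi_{u_{j,i}}\psi .
\]
All these operators are contractions. A telescoping sum thus shows that $\prod_j\Delta_{u_{j,i}}^{b,a_{j,i}}$ moves $\psi$ by at most $e_i$, so its Hilbert--Schmidt norm is at least $1-e_i$. Since $\prod_i(1-e_i)\ge1/2$, we obtain
\begin{equation}\label{eq:lower}
\EE_y\sum_{b\in[q]}\ \sum_{a}\ \prod_{i=1}^t\Bigl\|\prod_{j=1}^k\Delta_{u_{j,i}}^{b,a_{j,i}}\Bigr\|_2^2\ \ge\ \frac18,
\end{equation}
where $a$ runs over the transcripts of $y$.

\emph{Step 3: the same quantity is small.} Fix $b$ and put $K_u^c=\Delta_u^{b,c}/\sqrt q$. For a constraint $S$ define
\[
\Phi_S(M)=\sum_{a\in A_S}\Bigl(\bigotimes_{i=1}^tK_{u_{S,i}}^{a_i}\Bigr)M\Bigl(\bigotimes_{i=1}^tK_{u_{S,i}}^{a_i}\Bigr).
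\]
By~\eqref{eq:bessel}, Lemma~\ref{lem:game} applies. For the game with the single constraint $S$ it gives $\|\Phi_S\|\le1$. For the full game it gives $\|\EE_S\Phi_S\|\le s$. The contribution of $b$ to~\eqref{eq:lower} equals
\[
q^{kt}\,\EE_y\tr\bigl(\Phi_{S_k}\cdots\Phi_{S_1}(I)\bigr).
\]
The identity on $W^{\otimes t}$ has $\|I\|_2^2=m^t\le X^t$. By Lemma~\ref{lem:walk} and~\eqref{eq:q}, the contribution is at most $q^{kt}X^t(3s)^{k/2}\le X^t(3s)^{k/4}$. Summing over $b$ and using~\eqref{eq:k}, we find that the left-hand side of~\eqref{eq:lower} is smaller than $1/8$. This is a contradiction.
\end{proof}

\begin{corollary}\label{cor:no}
If the full game of $\cC$ has value at most $s$, every model of the data has dimension at least $X^{1-\eps}$.
\end{corollary}

\begin{proof}
Take a model of dimension $d$. We may assume $d\le X$. If $\tr(\rho_xE_{yz})=0$, then the support of $\rho_x$ lies in $\ker E_{yz}$. Thus $\bigcap_{v\in L_x}U_{u_v,h_v}\ne0$ for every $x$. Lemmas~\ref{lem:no} and~\ref{lem:lists} give $X\le X^\eps d$.
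\end{proof}

Lemma~\ref{lem:A1}, Lemma~\ref{lem:yes} and Corollary~\ref{cor:no} establish the gap in Theorem~\ref{thm:exact}. The statement about approximation follows by applying this gap with $\eps/2$ in place of $\eps$.

\section{Proof of Theorem~\ref{thm:noisy}}\label{sect:noisy}

We again assume that the input is large. We use two known results. There is a constant $\gamma_0>0$ such that it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic~\cite{petrank}. Moreover, if a two-player game has value at most $1-\gamma$, then its $r$-fold parallel repetition has value $2^{-\Omega(r)}$, with a constant depending only on $\gamma$ and the number of answers~\cite{raz}.

\begin{lemma}[Reduction $\cA_1'$]\label{lem:A1p}
For every $s>0$, 3col reduces to Pair$(s)$ on systems of constant arity and alphabet size in which, for all $S$ and $i$, every label occurs as $a_i$ for some $a\in A_S$.
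\end{lemma}

\begin{proof}
Take a graph from~\cite{petrank}. The variables are the $r$-tuples of vertices and the labels are the $r$-tuples of colors. A constraint is an $r$-tuple of edges. Its $t=2^r$ variables arise by selecting one endpoint of each edge. The elements of $A_S$ arise by coloring the two endpoints of each edge differently, separately in each of the $r$ coordinates. Every label occurs at every position, and a proper $3$-coloring satisfies all constraints.

The pair game is the $r$-fold repetition of the pair game for $r=1$. In that game, let the players use colorings $w$ and $w'$, and let $\{u,u'\}$ be an edge with $w(u)=w(u')$. The players lose on one of the question pairs $(u,u')$ and $(u',u')$. For no-instances the value is therefore at most $1-\gamma_0/4$. A large constant $r$ reduces it to at most $s$.
\end{proof}

With noise, the telescoping argument of Lemma~\ref{lem:no} is not available. The following lemma replaces it. The use of complex interpolation is borrowed from the multivariate trace inequalities of~\cite{sbt,glss}.

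\begin{lemma}\label{lem:subproduct}
For every $\delta\in(0,1)$ there is $\kappa=\kappa(\delta)>0$ such that the following holds for all sufficiently large $k$, in every dimension. Let $G_1,\dots,G_k$ be Hermitian contractions and let $\psi$ be a unit vector with $\sum_j\bra\psi G_j\ket\psi\ge\delta k$. Then some $J\subseteq[k]$ with $|J|\ge\kappa k$ satisfies $\|\prod_{j\in J}G_j\|\ge2^{-k}$.
\end{lemma}

\begin{proof}
The function
\[
f(\zeta)=\bra\psi\prod_{j=1}^k\bigl(\cosh\zeta\;I+\sinh\zeta\;G_j\bigr)\ket\psi
\]
is entire and bounded on the strip $0\le\operatorname{Re}\zeta\le\delta$. On the imaginary axis each factor is a contraction, so $|f|\le1$ there. Let $R$ be the supremum of $|f|$ on the line $\operatorname{Re}\zeta=\delta$. Hadamard's three-lines theorem gives $|f(\zeta)|\le R^{\zeta/\delta}$ for real $\zeta\in[0,\delta]$. We have $f(0)=1$ and $f'(0)\ge\delta k$, so letting $\zeta\to0$ yields $R\ge\exp(\delta^2k)$.

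On the line $\operatorname{Re}\zeta=\delta$, both $|\cosh\zeta|$ and $|\sinh\zeta|$ are at most $\cosh\delta\le\exp(\delta^2/2)$. Expanding the product therefore gives
\[
\sum_{J\subseteq[k]}\Bigl\|\prod_{j\in J}G_j\Bigr\|\ge\exp(\delta^2k/2).
\]
Choose $\kappa$ so small that at most $\exp(\delta^2k/4)$ subsets have size below $\kappa k$. For large $k$ the other subsets contribute at least $1$, and there are at most $2^k$ of them.
\end{proof}

\begin{lemma}\label{lem:transcript}
For every $\gamma\in(0,1)$ there are $s\in(0,1/3]$ and $k_0$ with the following property. Suppose that the pair game of $\cC$ has value at most $s$. Let $(B_u^c)_{c\in\Sigma}$ be POVMs on $\CC^d$, one for each variable $u$, and let $k\ge\max\{k_0,\log d\}$. For a $k$-walk $y$ on the $s$-expander on $\cC$ and a transcript $a$, put
\[
H_{y,a}=\frac1{kt}\sum_{j,i}B_{u_{j,i}}^{a_{j,i}} .
\]
Then $\EE_y\max_a\|H_{y,a}\|\le\gamma$.
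\end{lemma}

\begin{proof}
Let $\kappa=\kappa(\gamma/2)$ and choose $s$ with $(3s)^{\kappa/2}\le2^{-8}$. Define
\[
\Phi_S(M)=\EE_{i,i'}\sum_{(c,c')}\bigl(B_{u_{S,i}}^c\otimes B_{u_{S,i'}}^{c'}\bigr)M\bigl(B_{u_{S,i}}^c\otimes B_{u_{S,i'}}^{c'}\bigr),
\]
where the sum runs over the accepted pairs. Since $\sum_c(B_u^c)^2\le I$, Lemma~\ref{lem:game} gives $\|\Phi_S\|\le1$ and $\|\EE_S\Phi_S\|\le s$. For $J\subseteq[k]$ put $T_J(y)=\tr\bigl((\prod_{j\in J}\Phi_{S_j})(I)\bigr)\ge0$. By Lemma~\ref{lem:walk},
\begin{equation}\label{eq:TJ}
\EE_yT_J(y)\le d^2\,2^{-8k}\le2^{-6k}\qquad\text{whenever }|J|\ge\kappa k .
\end{equation}

Call $y$ \emph{bad} if $\|H_{y,a}\|\ge\gamma/2$ for some transcript $a$. For such $y$ and $a$, apply Lemma~\ref{lem:subproduct} to $G_j=\EE_iB_{u_{j,i}}^{a_{j,i}}$, and let $J$ be the resulting set. In the expansion of $T_J(y)$, keep only the answers dictated by $a$. With independent uniform $i_j\in[t]$, convexity gives
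\[
T_J(y)\ge\Bigl(\EE_{(i_j)}\Bigl\|\prod_{j\in J}B_{u_{j,i_j}}^{a_{j,i_j}}\Bigr\|_2^2\Bigr)^2\ge\Bigl\|\prod_{j\in J}G_j\Bigr\|_2^4\ge2^{-4k}.
\]
By~\eqref{eq:TJ}, Markov's inequality and a union bound over $J$, a walk is bad with probability at most $2^k\,2^{4k}\,2^{-6k}=2^{-k}$. This is at most $\gamma/2$ for large $k$. The lemma follows because $\|H_{y,a}\|\le1$ always holds.
\end{proof}

Fix $\eta<1$ and put
\[
q=\Bigl\lceil\frac2{1-\eta}\Bigr\rceil,\qquad\delta=\frac{1-\eta}2,\qquad\kappa=\kappa(\delta),\qquad c_\eta=\frac{\kappa}{8\log\Lambda}.
\]
We prove the theorem with $c=c_\eta$. Given $\eps$, choose an integer $e\ge2$ with
\begin{equation}\label{eq:e}
e\ge\frac{2\log q}{\eps}\qquad\text{and}\qquad2^{e\kappa/4}\ge8\cdot3^{\kappa/2},
\end{equation}
and put $\lambda=2^{-e}$. Take $s$ from Lemma~\ref{lem:transcript} with $\gamma=\lambda$, and take $\cC$ from Lemma~\ref{lem:A1p}. Repeating its constraints, we may assume that $|\cC|$ is large. Now let $\cF$ be the set of all functions $\Sigma\to[q]$. Put $\cI=\cC\times[t]\times\cF$ and $D=\lceil\log|\cI|\rceil$. For $v=(S,i,h)\in\cI$ write $u_v=u_{S,i}$ and $h_v=h$.

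\begin{definition}[Reduction $\cA_2'$]
The preparations are the $D$-walks $x=(v_1,\dots,v_D)$ on the $\lambda$-expander on $\cI$. Let $X$ be their number and let $k=\lceil\log X\rceil$. The measurements are the pairs $(g,y)$, where $g\in[D]$ and $y$ is a $k$-walk on the $s$-expander on $\cC$. The outcome $(b,a)$ is forbidden for $x$ and $(g,y)$ if
\[
u_{j,i}=u_{v_g}\quad\text{and}\quad h_{v_g}(a_{j,i})\ne b\qquad\text{for some }j\in[k],\ i\in[t].
\]
\end{definition}

Both expanders have constant degree, and $D$ and $k$ are logarithmic in the input size. So $\cA_2'$ runs in polynomial time. From $X=|\cI|\Lambda^{e(D-1)}$ we get
\begin{equation}\label{eq:X}
2^{eD/2}\le X\le\Lambda^{2eD}.
\end{equation}
By the last property in Lemma~\ref{lem:A1p}, every walk has a transcript that gives the same label to all occurrences of $u_{v_g}$. Hence some outcome is always allowed, and the data have an exact model.

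\begin{lemma}[Reduction $\cA_2'$]\label{lem:A2p}
The data have the following properties.
\begin{itemize}
\item If $\cC$ is satisfiable, they have an exact classical model of dimension at most $X^\eps$.
\item If the pair game of $\cC$ has value at most $s$, every model with error at most $\eta$ has dimension at least $X^{c_\eta}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $w$ satisfy $\cC$. The state for $x$ stores the $D$ numbers $h_{v_g}(w(u_{v_g}))$. The measurement $(g,y)$ returns the $g$th number and the transcript given by $w$. No forbidden outcome occurs. The dimension is $q^D\le X^\eps$, by~\eqref{eq:e} and~\eqref{eq:X}.

Now suppose that the pair game has value at most $s$. Take a model with error at most $\eta$ and dimension $d$. We may assume $d\le X$. Fix $g\in[D]$. For each variable $u$ that occurs in $\cC$, define a POVM $(B_u^{b,c})_{b,c}$ as follows. Draw $(y,j,i)$ uniformly subject to $u_{j,i}=u$, perform the measurement $(g,y)$, and report $(b,a_{j,i})$. Put $B_u^c=\sum_bB_u^{b,c}$, and for $v\in\cI$ put
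\[
G_{g,v}=\sum_{b,c}\Bigl(\mathbf 1[h_v(c)=b]-\frac1q\Bigr)B_{u_v}^{b,c},\qquad\Psi_{g,v}(M)=G_{g,v}MG_{g,v}.
\]
The operator $G_{g,v}$ is a Hermitian contraction, so $\|\Psi_{g,v}\|\le1$. For the preparation $x$ and the variable $u_{v_g}$, a report with $h_{v_g}(c)\ne b$ comes from a forbidden outcome. Hence
\begin{equation}\label{eq:signal}
\tr(\rho_xG_{g,v_g})\ge1-\eta-\frac1q\ge\delta .
\end{equation}

We claim that $\Psi=\EE_v\Psi_{g,v}$ has norm at most $\lambda$. This map is self-adjoint and positive. Take a Hermitian eigenvector $N$ with $\|N\|_2=1$ whose eigenvalue has modulus $\|\Psi\|$, and put $M=|N|$. Splitting $N$ into its positive and negative parts shows that $\|\Psi\|=|\tr(N\Psi(N))|\le\tr(M\Psi(M))$. Expand both factors $G_{g,v}$ in the last trace. Every term $\tr(MB_u^{b,c}MB_u^{b',c'})$ is nonnegative. Its coefficient, averaged over $h$, vanishes for $c\ne c'$ and is at most $1$ for $c=c'$. Let $u$ be distributed as $u_{S,i}$ for uniform $(S,i)$. This is also the distribution of $u_{j,i}$ for uniform $(y,j,i)$. Inserting the definition of the first factor $B_u^c$ below, we get
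\[
\|\Psi\|\le\EE_u\sum_c\tr\bigl(MB_u^cMB_u^c\bigr)=\EE_y\sum_{z=(b,a)}\tr\bigl(ME_{(g,y)z}M\,H_{y,a}\bigr)\le\EE_y\max_a\|H_{y,a}\|\le\lambda .
\]
The last two steps use $\sum_z\tr(ME_{(g,y)z}M)=1$ and Lemma~\ref{lem:transcript}. This proves the claim for every $g$.

By~\eqref{eq:signal}, each $x$ has a unit vector $\psi$ with $\sum_g\bra\psi G_{g,v_g}\ket\psi\ge\delta D$. Lemma~\ref{lem:subproduct} gives the first inequality below, and Lemma~\ref{lem:walk} gives the second:
\[
4^{-D}\le\sum_{|J|\ge\kappa D}\EE_x\Bigl\|\prod_{g\in J}G_{g,v_g}\Bigr\|_2^2
=\sum_{|J|\ge\kappa D}\EE_x\tr\Bigl(\Bigl(\prod_{g\in J}\Psi_{g,v_g}\Bigr)(I)\Bigr)\le2^D\,d\,(3\lambda)^{\kappa D/2}.
\]
By~\eqref{eq:e} and~\eqref{eq:X}, it follows that $d\ge2^{e\kappa D/4}\ge X^{c_\eta}$.
\end{proof}

Lemmas~\ref{lem:A1p} and~\ref{lem:A2p} prove Theorem~\ref{thm:noisy}.

\section{Conclusions}\label{sect:conclusions}

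Unless $\mathrm P=\mathrm{NP}$, the best approximation factor that an efficient algorithm can achieve for \emph{MinDim} is $X^{1-o(1)}$. This remains so when the data come from a classical source with only $(\log X)^\eps$ internal states. A polynomial gap survives any fixed statistical error below $1$.

The exponent in Theorem~\ref{thm:exact} is optimal with respect to the number of preparations. The numbers $Y$ and $Z$ are larger polynomials in $X$. In terms of the total size $N$ of the table, we therefore obtain a factor $N^{c}$ for an absolute $c>0$ that we have not optimized. Several questions remain.
\begin{itemize}
\item Does the factor $X^{1-\eps}$ persist at constant error? The exponent in Theorem~\ref{thm:noisy} is small.
\item Does it persist for a bounded number of outcomes, or when all probabilities are known?
\item Can the dimension $(\log X)^\eps$ be replaced by a constant? In Lemma~\ref{lem:yes} it is $O(\log X/\log q)$, and $q$ is limited by the soundness of Theorem~\ref{thm:pcp}.
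\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:scaling}}\label{app:scaling}

The argument adapts the proof of the finiteness criterion in~\cite{bcct}. Identify $\cH$ with $\CC^m$, $m\ge1$, and let $J_v$ be an isometry with range $U_v$. For $0<A\le I$ define
\[
F(A)=\EE_v\ln\det(J_v^*AJ_v)-\mu'\ln\det A,
\]
where an empty determinant is $1$. We first show that $F$ attains its minimum.

Let $e=(e_1,\dots,e_m)$ be an orthonormal basis. For $T\subseteq[m]$ with $|T|=\dim U_v$, let $p_{v,T}(e)$ be the minor of $J_v$ formed by the rows $T$ in this basis. Call a tuple $(T_v)_v$ of such sets \emph{admissible} if $\EE_v|T_v\cap[j]|\le\mu j$ for all $j\in[m]$. Put
\[
\phi(e)=\max_{(T_v)\text{ admissible}}\ \min_v|p_{v,T_v}(e)|^2 .
\]
To see that $\phi(e)>0$, let $W_j=\operatorname{span}(e_1,\dots,e_j)$ and take $T_v=\{j:U_v\cap W_j\ne U_v\cap W_{j-1}\}$. Then $|T_v\cap[j]|=\dim(U_v\cap W_j)$, so this tuple is admissible by sparsity. The space $U_v$ has a basis whose vectors have their last nonzero coordinates at the distinct positions in $T_v$. Hence $p_{v,T_v}(e)\ne0$. The function $\phi$ is continuous on the compact set of orthonormal bases, so $\phi\ge\phi_0$ for some $\phi_0>0$.

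Now let $e$ be an eigenbasis of $A$, with eigenvalues $\lambda_1\le\dots\le\lambda_m\le\lambda_{m+1}:=1$. Put $g_j=\ln(\lambda_{j+1}/\lambda_j)\ge0$, and let $(T_v)$ attain $\phi(e)$. By the Cauchy--Binet formula, $\det(J_v^*AJ_v)\ge\phi_0\prod_{j\in T_v}\lambda_j$. Also
\[
-\EE_v\sum_{j\in T_v}\ln\lambda_j=\sum_{j=1}^mg_j\,\EE_v|T_v\cap[j]|\le\mu\sum_{j=1}^mj\,g_j=-\mu\ln\det A .
\]
Thus $F(A)\ge\ln\phi_0-(\mu'-\mu)\ln\det A$. The sublevel sets of $F$ are therefore compact, and $F$ has a minimizer $A$.

Let $P_v$ be the projector onto $A^{1/2}U_v$. For a unit vector $\xi$ and $\theta\in(0,1)$, the matrix $A_\theta=A^{1/2}(I-\theta\ketbra\xi)A^{1/2}$ satisfies $0<A_\theta\le I$. Consequently
\[
0\le F(A_\theta)-F(A)=\EE_v\ln\bigl(1-\theta\bra\xi P_v\ket\xi\bigr)-\mu'\ln(1-\theta).
\]
Dividing by $\theta$ and letting $\theta\to0$ gives $\EE_v\bra\xi P_v\ket\xi\le\mu'$. The inner product $(\xi,\xi')\mapsto\bra\xi A\ket{\xi'}$ therefore has the required property.\qed

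\end{document}
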